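# LEVERAGE ODDS AND THE EFFICIENCY OF THE COUNTSKETCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The countsketch compresses a regression in one pass over the data, but the usual theory asks for a sketch size of order $K^2$ when there are $K$ regressors. Lee and Ng (2020) find that much smaller countsketches retain almost all the dummy variables that uniform sampling loses. How many rows does a given regression really need? This paper shows that the answer depends on the design only through its leverage scores. Let $\ell_1\ge\dots\ge\ell_n$ be these scores and let $\kappa=\sum_i\min\{\ell_i/(1-\ell_i),\,i\}$. A countsketch with $m$ rows loses rank with probability $O(\kappa/m)$. For any sequence of designs, the sketching error in the variance vanishes for every prespecified linear combination of the coefficients if and only if $m/\kappa\to\infty$. The index $\kappa$ is of order $K$ whenever leverage is bounded away from one. Estimation and testing can then be subject to the sample size effect alone, even though the sketch distorts some eigenvalues by arbitrarily large factors.

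## 1 Introduction

Regressions on large administrative datasets often include hundreds of dummy variables, many of which equal one for only a few observations. A random subsample tends to miss these observations, and the corresponding coefficients can no longer be estimated. The countsketch of Charikar, Chen and Farach-Colton (2002) and Clarkson and Woodruff (2013) is a natural alternative. It multiplies each observation by a random sign and adds it to one of $m$ randomly chosen buckets. Nothing is discarded, but two informative observations may be confounded by landing in the same bucket.

Lee and Ng (2020) separate the cost of sketching into a sample size effect, $n/m$, and a sketching error. They control the latter by assuming that the sketch is a subspace embedding, so that all eigenvalues of the normalized sketched moment matrix are near one. For the countsketch, $m\ge K(K+1)/(\varepsilon^2\delta)$ rows give distortion $\varepsilon$ with probability $1-\delta$ (Meng and Mahoney, 2013; Nelson and Nguyen, 2013a). Order $K^2$ is necessary in the worst case (Nelson and Nguyen, 2013b). Yet in both of Lee and Ng's empirical examples, the countsketch performs well with fewer than $K^2$ rows. We ask which feature of a design decides whether this happens.

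Earlier work gets below $K^2$ in two ways. One is to assume that no observation is influential, as in Bourgain, Dirksen and Nelson (2015), Cartis, Fiala and Shao (2021), and Martínez Aguilar and Grigori (2026). With one nonzero per column, these embedding results need the largest leverage score to vanish as $K$ grows, which excludes a dummy with a bounded number of ones. The other is to use a denser sketch. With $O(K)$ rows, order $\log K$ nonzeros per column give an embedding (Heidary, 2026). Order $\sqrt{\log K}$ nonzeros give the one-sided version studied by Camaño et al. (2025), as shown by Beretta et al. (2026), while a bounded number does not (Huang, Rudelson and Tikhomirov, 2026).

On the statistical side, Ahfock, Astle and Richardson (2021), Lee and Ng (2022), and Wang, Zhang and Dobriban (2024) develop distribution theory for the countsketch with $K$ fixed. Dobriban and Liu (2019) let $K$ grow for other sketches. Price, Song and Woodruff (2017) study accuracy in a fixed direction, and show that the countsketch does not meet their high-probability guarantee.

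We keep the ordinary countsketch and place no restriction on the design. The main result is a condition on $m$ that is both necessary and sufficient for the sketching error to vanish. Necessity holds for every sequence of designs, not only for a least favorable one. To our knowledge, even the conclusion that $O(K)$ rows preserve rank whenever leverage is bounded away from one has not appeared in the literature.

### 1.1 Motivating Examples

Lee and Ng estimate a Mincer equation with $K=14$ from sketches of $m=100$ rows. Uniform sampling gives a singular design in 77% of the replications, and the countsketch in 1%. In their firm-level regression, $K=423$ and $m$ is about 8,150, whereas $K(K+1)=179{,}352$. Uniform sampling drops 132 covariates and the countsketch drops two.

Two simple designs suggest what matters. In the first, each of $K$ dummies equals one for a single observation. Rank is lost as soon as two of these observations share a bucket, so $m$ must be of order $K^2$ by the birthday problem.

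In the second, each dummy equals one for its own pair of observations. Regard the buckets as vertices and each dummy as an edge joining the buckets of its two observations. If $m=\lceil K\log K\rceil$, this random graph contains any fixed tree with probability tending to one (Erdős and Rényi, 1960). A path with $k$ edges gives a principal submatrix of the normalized moment matrix with eigenvalue $1-\cos(\pi/(k+1))$. A star with $k$ edges gives the eigenvalue $(k+1)/2$. Hence the smallest eigenvalue tends to zero and the largest to infinity. Trees are also the obstruction used by Huang, Rudelson and Tikhomirov (2026).

No argument based on a subspace embedding applies to the second design. Nonetheless, our results imply that it keeps its rank with probability $1-O(1/\log K)$, and that the sketching error vanishes for every prespecified linear combination of its coefficients.

## 2 The Countsketch and the Leverage Odds

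A *design* is a nonrandom $n\times K$ matrix $X$ of rank $K$, with rows $x_i^T$. Its leverage scores and *leverage odds* are

$$\ell_i=x_i^T(X^TX)^{-1}x_i,\qquad \phi_i=\frac{\ell_i}{1-\ell_i}\in[0,\infty].$$

We label the observations so that $\ell_1\ge\dots\ge\ell_n$. Throughout, $C$ is a universal constant that may change from line to line.

**Assumption CS:** The buckets $h(1),\dots,h(n)$ are uniform on $\{1,\dots,m\}$, the signs $\sigma_1,\dots,\sigma_n$ are uniform on $\{-1,1\}$, and all are independent. The $m\times n$ matrix $\Pi$ has $\Pi_{h(i),i}=\sigma_i$ and zeros elsewhere.

This assumption is maintained throughout, and $\tilde X=\Pi X$. Expanding the square gives the standard moments

$$\mathbb E\|\Pi v\|^2=\|v\|^2,\qquad \operatorname{var}(\|\Pi v\|^2)=\frac2m\sum_{i\ne j}v_i^2v_j^2\le\frac{2\|v\|^4}{m}.\tag{1}$$

For a nonzero $c\in\mathbb R^K$, which we call a *contrast*, define

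$$V(c)=\sup_{\beta}\{2c^T\beta-\|\tilde X\beta\|^2\},\qquad R(c)=\frac{V(c)}{c^T(X^TX)^{-1}c}.$$

If $c$ is in the row space of $\tilde X$, then $V(c)=c^T(\tilde X^T\tilde X)^+c$. Otherwise $c^T\beta$ is not estimable from the sketch and $V(c)=\infty$. The ratio $R(c)$ measures the sketching error, and it is the quantity that Lee and Ng bound by subspace embedding.

**Definition 1.** The *odds index* of the design is $\kappa=\sum_{i=1}^n\min\{\phi_i,\,i\}$.

When $\ell_i<1$, we have $\phi_i=x_i^T(X^TX-x_ix_i^T)^{-1}x_i$. This is the variance with which the other observations estimate the regression function at $x_i$. The cap at $i$ reflects the fact that observation $i$ has only $i-1$ predecessors with which to collide.

**Lemma 1.** (i) $K\le\kappa\le K(K+1)$. (ii) If all but $s$ observations have leverage at most $\bar\ell<1$, then $\kappa\le s(s+1)/2+K/(1-\bar\ell)$.

Part (ii) and the lower bound follow from $\sum_i\ell_i=K$. For the upper bound, each term of $\kappa$ is at most $(K+1)\ell_i$. This is immediate if $\ell_i\le K/(K+1)$. Otherwise $i\le K/\ell_i<K+1$, so $i\le K\le(K+1)\ell_i$.

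The two designs of Section 1.1 have $\kappa=K(K+1)/2$ and $\kappa=2K$.

## 3 Algorithmic Results without Subspace Embedding

**Theorem 1.** *Let $X$ be any design and suppose that $\rho=\kappa/m\le1/2$. There is an event $\mathcal E$ with $P(\mathcal E)\ge1-C\rho$ on which $\tilde X$ has rank $K$, and*

$$\mathbb E\big[(\tilde X^T\tilde X)^{-1}1_{\mathcal E}\big]\preceq\big(1+C\rho\log(1/\rho)\big)\,(X^TX)^{-1}.$$

Dereziński et al. (2021) bound the expected inverse on an event of high probability for denser sketches, which are subspace embeddings. Here $\mathcal E$ need not be an event on which the eigenvalues are well behaved.

The proof, in Appendices A and B, adds the observations to the buckets one at a time. Adding an observation to a bucket is harmful mainly when both are hard to predict from the remaining rows, that is, when both have large leverage odds. The difficulty is that each addition changes the odds of every other row. We show that a weighted sum of truncated odds is a supermartingale, provided that the observations still waiting are slightly downweighted. Tracking a potential through low-rank updates is an idea from Batson, Spielman and Srivastava (2012). Our potential plays the role that the sum of squared component sizes plays in a random graph (Aldous, 1997).

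**Corollary 1.** *Under the conditions of Theorem 1, for every contrast $c$ and every $\varepsilon\in(0,1)$,*

$$P\big(|R(c)-1|>\varepsilon\big)\le\frac{C\rho\log(1/\rho)}{\varepsilon}+\frac{8}{\varepsilon^2m}.$$

To see this, reparameterize so that $X^TX=I_K$, and define

$$\Xi(c)=V(c)-2\|c\|^2+\|\tilde Xc\|^2.\tag{2}$$

Taking $\beta=c$ in the definition of $V$ shows that $\Xi(c)\ge0$. For $\|c\|=1$, Theorem 1 and (1) give

$$\mathbb E[\Xi(c)1_{\mathcal E}]\le1+C\rho\log(1/\rho)-2(1-C\rho)+1\le C\rho\log(1/\rho).$$

Since $R(c)-1=\Xi(c)-(\|\tilde Xc\|^2-1)$, the corollary follows from the inequalities of Markov and Chebyshev.

The sketch size needed to preserve rank cannot be reduced using upper bounds on the leverage scores alone.

**Proposition 1.** *For any design $X$ with $\kappa>2K$, there is a design $X'$ with $n$ rows and leverage scores $\ell_i'\le\ell_i$ such that, for every $m$, the matrix $\Pi X'$ loses rank with probability at least $1-\exp\{-(\kappa-2K)/(16m)\}$.*

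Since $X$ itself loses rank when $m<K$, order $\kappa$ rows are necessary and sufficient for each design with leverage scores at most $(\ell_i)$ to keep its rank with probability one half.

## 4 Statistical Properties of $\tilde\beta$

We now consider sequences of designs and sketch sizes with $m\to\infty$. The number of regressors and the leverage scores may vary freely along the sequence. Contrasts are nonrandom.

### 4.1 A Necessary and Sufficient Condition

**Theorem 2.** *For any sequence of designs, $R(c)\to_p1$ for every sequence of contrasts if and only if $\kappa/m\to0$. If $\kappa/m\not\to0$, there are $\varepsilon>0$ and a sequence of contrasts such that $P(R(c)\ge1+\varepsilon)\ge\varepsilon$ infinitely often.*

Sufficiency is Corollary 1, and necessity is proved in Appendix C. Unlike Proposition 1, the necessity statement concerns the given designs themselves. Whether the leverage comes from dummies, outliers or a network structure is immaterial.

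### 4.2 Efficiency and Hypothesis Testing

Let $y=X\beta+e$. Write $\hat\beta$ for the full sample least squares estimator and $\tilde\beta$ for a least squares solution based on $(\Pi y,\tilde X)$. Let $\tilde s^2=\|\Pi y-\tilde X\tilde\beta\|^2/(m-K)$. The variance of a contrast that is not estimable is taken to be infinite.

**Assumption OLS:**

(i) The errors are independent of one another and of $\Pi$. They have mean zero, variances $\omega_i$ bounded away from zero, and bounded fourth moments, uniformly along the sequence.

(ii) $n/(m\log m)\to\infty$.

Let $\bar\omega=n^{-1}\sum_i\omega_i$. For the hypothesis $c^T\beta=r_0$, define $\tau=(c^T\beta-r_0)/\sqrt{\bar\omega\,c^T(X^TX)^{-1}c}$.

**Theorem 3.** *Let Assumption OLS hold.*

*(i) If the errors are homoskedastic, then*

$$\frac mn\cdot\frac{\mathbb V(c^T\tilde\beta\mid\Pi)}{\mathbb V(c^T\hat\beta)}\to_p1$$

*for every sequence of contrasts if and only if $\kappa/m\to0$.*

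*(ii) If $\kappa/m\to0$ and $\sqrt{m/n}\,\tau\to\mu\in\mathbb R$, then, with or without homoskedasticity,*

$$\frac{c^T\tilde\beta-r_0}{\tilde s\sqrt{c^T(\tilde X^T\tilde X)^{-1}c}}\to_dN(\mu,1).$$

Part (i) identifies exactly when the sample size effect is the whole cost of the countsketch. The validity of classical standard errors under heteroskedasticity was discovered by Lee and Ng (2022) for fixed $K$. Part (ii) carries it over to growing $K$ and nonvanishing leverage, and gives the power.

### 4.3 The Choice of $m$

Lee and Ng's inference conscious rule is $m_3=nS^2/\tau^2$, where $S$ is the sum of the normal quantiles corresponding to the size and target power of a one-sided test. Under Assumption OLS, Theorem 3 justifies this rule for the countsketch as soon as $m_3/\kappa\to\infty$.

One can often bound $\kappa$ without computing leverage scores.

* **Repeated covariate patterns.** If every row of $X$ occurs at least twice, then $\ell_i\le1/2$ and $\kappa\le2K$.
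* **One-way fixed effects.** Suppose there are $s$ singleton groups and $p$ arbitrary further regressors. The latter add $p$ to total leverage, so at most $4p$ scores rise by more than $1/4$. Lemma 1 gives $\kappa\le4K+(s+4p)^2$. When $p=0$, the exact order is $K+s^2$.
* **Two-way fixed effects.** In a pure worker and firm model, each observation is an edge of a network. Then $\phi_i$ is the effective resistance between the endpoints of edge $i$ after that edge is deleted. If every edge lies on a cycle of bounded length, $\kappa=O(K)$.

Leverage bounded away from one is already a standard condition for inference with many regressors (Cattaneo, Jansson and Newey, 2018; Kline, Saggio and Sølvsten, 2020). Under that condition, the requirement on the countsketch is just $m/K\to\infty$.

## 5 Concluding Remarks

The findings can be summarized as follows.

1. The countsketch loses rank with probability $O(\kappa/m)$.
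2. Its sketching error vanishes for all prespecified contrasts exactly when $m/\kappa\to\infty$.
3. Order $K^2$ rows are needed only when order $K$ observations have leverage within $O(1/K)$ of one.
4. Inference can require far fewer rows than a subspace embedding does.

The results assume fully independent hashing and do not cover contrasts chosen after seeing the sketch. The constants are not optimized, so the theorems give orders of magnitude and not a numerical account of the examples in Section 1.1. We do not know whether the logarithm in Theorem 1 is needed.

# Appendices

Rank, leverage and $R$ are unchanged by reparameterization, so we take $X^TX=I_K$.

## A Adding One Observation to One Bucket

Fix $0<\eta\le1/8$ and $0<\gamma\le1/2$. Put $M=\eta^{-2}$ and $\theta=\sqrt{1-\gamma}$. No constant below depends on $\eta$ or $\gamma$. For $p\in[0,1]$, let $d(p)=1-(1-\eta)p$ and define the truncated odds $f(p)=p/d(p)$. Then

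$$\max\{1-p,\eta\}\le d(p)\le\min\{1,1-p+\eta\},\qquad \frac1{d(p)}\le1+f(p),\qquad f(p')-f(p)=\frac{p'-p}{d(p)d(p')}.\tag{A1}$$

In particular, $p\le f(p)\le1/\eta$, and $f$ is increasing and $M$-Lipschitz.

A *configuration* is a finite list of vectors $z_r$ that span $\mathbb R^K$. Zero vectors are allowed. Write

$$G=\sum_rz_rz_r^T,\qquad P_{rs}=z_r^TG^{-1}z_s,\qquad p_r=P_{rr},\qquad d_r=d(p_r),\qquad f_r=f(p_r),$$

$$F=\sum_rf_r,\qquad \psi_s=\sum_{r\ne s}\frac{P_{rs}^2}{d_r^2},\qquad y_{rs}=\frac{P_{rs}^2}{d_r}.$$

The matrix $(P_{rs})$ is an orthogonal projection. Hence $\sum_{s\ne r}P_{rs}^2=p_r(1-p_r)\le p_rd_r$, and $P_{rs}^2\le\min\{p_rp_s,(1-p_r)(1-p_s)\}$ for $r\ne s$. It follows that

$$\sum_{s\ne r}\frac{P_{rs}^2}{d_r^2}\le f_r,\qquad \sum_s\psi_s\le F,\qquad \psi_s\le M(1-p_s),\tag{A2}$$

$$y_{rs}\le1-p_s\ \ (r\ne s),\qquad \sum_{s\ne r}y_{rs}\le1,\qquad \sum_{r\ne s}\frac{y_{rs}}{d_s}\le\min\Big\{\frac{f_s+\psi_s}2,\frac1\eta\Big\}.\tag{A3}$$

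To *merge* $u$ into $w\ne u$ with sign $\sigma$ is to replace $z_u$ and $z_w$ by the single vector $z_*=z_w+\sigma z_u/\theta$. Primes denote quantities after the merge. Set

$$a=p_u,\qquad b=p_w,\qquad g=P_{uw},\qquad D=\theta^2(1-a)+a(1-b),\qquad D_\sigma=D+2\sigma\theta g+g^2.$$

Since $(1-ab)/2\le D\le1$, we always have $1-a\le2D$ and $1-b\le2D$. Call $w$ *safe* for $u$ if $D\ge\eta$ and $|g|\le D/4$. For safe $w$,

$$D/2\le D_\sigma\le2,\qquad d_u\le3D,\qquad d_w\le3D.\tag{A4}$$

**Lemma 2.** *Let $w$ be safe for $u$. Then $\det G'=\theta^{-2}D_\sigma\det G>0$. For $c\in\mathbb R^K$, write $c_r=c^TG^{-1}z_r$. Then*

$$\Delta(c):=c^TG'^{-1}c-c^TG^{-1}c=\frac{(b-\gamma)c_u^2+ac_w^2-2(g+\sigma\theta)c_uc_w}{D_\sigma},\tag{A5}$$

*and the average over the two signs satisfies*

$$\mathbb E_\sigma\Delta(c)\le45(f_wc_u^2+f_uc_w^2)-\frac\gamma2c_u^2.\tag{A6}$$

**Proof.** With $Z=(z_u,z_w)$ we have $G'=G+Z\Lambda Z^T$, where

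$$\Lambda=\begin{pmatrix}\gamma/\theta^2&\sigma/\theta\\ \sigma/\theta&0\end{pmatrix},\qquad \Lambda^{-1}+Z^TG^{-1}Z=\begin{pmatrix}a&g+\sigma\theta\\ g+\sigma\theta&b-\gamma\end{pmatrix}.$$

These matrices have determinants $-\theta^{-2}$ and $-D_\sigma$. The determinant lemma and the Woodbury identity give the first two claims.

Let $T=bc_u^2+ac_w^2$, and split the numerator of (A5) into three parts. Since $g^2\le ab$, the part $T-2gc_uc_w$ is at most $2T$ and contributes at most $4T/D$. The part $-\gamma c_u^2$ contributes at most $-\gamma c_u^2/2$. The part $-2\sigma\theta c_uc_w$ contributes, on average,

$$\frac{4\theta^2gc_uc_w}{D_+D_-},\qquad\text{where}\quad D_+D_-=(D+g^2)^2-4\theta^2g^2\ge\frac{3D^2}4.$$

Now $|g|\le4D\sqrt{ab}$. This follows from safety if $ab\ge1/2$, and from $D\ge1/4$ otherwise. The last contribution is therefore at most $11T/D$. Finally, $T/D\le3(f_wc_u^2+f_uc_w^2)$ by (A4). *Q.E.D.*

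**Lemma 3.** *In any set $\mathcal B$ of indices other than $u$, at most $Cf_u(1+\eta^2\sum_{w\in\mathcal B}f_w)$ are unsafe for $u$.*

**Proof.** If $D<\eta$, then $1-a$ and $1-b$ are below $2\eta$. Thus $f_u,f_w\ge1/(4\eta)$, and $1\le16\eta^2f_uf_w$. If $D\ge\eta$ and $|g|>D/4$, then $d_u\le3D$ gives $1\le144P_{uw}^2/d_u^2$. Sum these bounds over $w$ and use (A2). *Q.E.D.*

Now fix $u$ and a set $\mathcal B$ of $m$ other indices. Draw $w\in\mathcal B$ and $\sigma$ uniformly and independently. If $w$ is safe, merge and put $\delta_*=f_*'-f_w$, $\delta_w=0$, and $\delta_r=f_r'-f_r$ for $r\ne u,w$. If $w$ is unsafe, set all of these to zero. Sums over $r$ below run over the original indices other than $u$.

**Lemma 4.** *There is a universal $\epsilon_1\in(0,1]$ such that, if $H:=F+M\le\epsilon_1\gamma m$, then $w$ is safe with probability at least $1/2$ and the following hold.*

*(i) $\mathbb E\delta_*\le11f_u$ and $\mathbb E\delta_*^2\le CMf_u$.*

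*(ii) $\sum_r|\delta_r|\le CM$ and $\mathbb E(\sum_r|\delta_r|)^2\le CM(f_u+\gamma\psi_u)$.*

*(iii) For any fixed weights $\mu_r\in[1,27]$,*

$$\mathbb E\sum_r\mu_r\delta_r\le\frac{CH}m(f_u+\psi_u)-\frac\gamma4\psi_u.$$

**Proof.** By Lemma 3 and $f_u\le1/\eta$, at most $C\eta H$ members of $\mathcal B$ are unsafe. This is below $m/2$ when $\epsilon_1$ is small. In the rest of the proof, $w$ is safe. Note that $M\le m$.

*Part (i).* Write $q=1-b$ and $k=\theta^2(1-a)q$, so that $k\le D$. Since $G'-z_*z_*^T=G-ZZ^T$,

$$1-p_*'=\frac{\det(G-ZZ^T)}{\det G'}=\frac{k-\theta^2g^2}{D_\sigma}.\tag{A7}$$

Let $\varphi(x)=(1-x)/(\eta+(1-\eta)x)$ for $x\ge0$, so that $f(p)=\varphi(1-p)$. This function is $M$-Lipschitz. The map $x\mapsto\varphi(k/x)$ is concave for $x>0$, because its derivative is $k/(\eta x+(1-\eta)k)^2$. Hence

$$\mathbb E_\sigma f_*'\le\mathbb E_\sigma\varphi\Big(\frac k{D_\sigma}\Big)+\frac{2Mg^2}D\le\varphi\Big(\frac k{D+g^2}\Big)+\frac{2Mg^2}D\le\varphi\Big(\frac kD\Big)+\frac{3Mg^2}D.$$

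Using $qD-k=aq^2$ and $\eta D+(1-\eta)k\ge qd_u/2$, we obtain

$$\varphi\Big(\frac kD\Big)-f_w=\frac{aq^2}{d_w(\eta D+(1-\eta)k)}\le2f_u.$$

Also $\sum_wg^2/D\le3\sum_wP_{uw}^2/d_u\le3f_u$. Averaging over $w$ gives $\mathbb E\delta_*\le2f_u+9Mf_u/m\le11f_u$.

For the second moment, (A7) gives $p_*'-b=\{aq^2+2\sigma\theta gq+(q+\theta^2)g^2\}/D_\sigma$. By (A1),

$$|\delta_*|\le\frac2{\eta D}\Big(aq+2|g|+\frac{2g^2}{d_w}\Big).$$

Here $aq/D\le2a$, and $g^2/(d_wD)\le\min\{2,\,3g^2/(\eta d_u)\}$. Therefore

$$\delta_*^2\le CM\Big(a+\frac{g^2}{d_u^2}+\frac{g^2}{\eta d_u}\Big).$$

The average over $w$ is at most $CMf_u\{1+1/m+1/(\eta m)\}\le CMf_u$.

*Part (ii).* Since $p_r'-p_r=\Delta(z_r)$, (A1) and (A5) give, for $r\ne u,w$,

$$|\delta_r|\le\frac{2}{\eta Dd_r}\Big(|b-\gamma|P_{ru}^2+aP_{rw}^2+4|P_{ru}P_{rw}|\Big).\tag{A8}$$

By the Cauchy–Schwarz inequality,

$$\sum_r|\delta_r|\le\frac2{\eta D}\Big(|b-\gamma|\sqrt{(1-a)\psi_u}+a\sqrt{(1-b)\psi_w}+4\sqrt{b(1-b)\psi_u}\Big).$$

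Consequently

$$\Big(\sum_r|\delta_r|\Big)^2\le\frac{CM}D\big\{(b+\gamma)\psi_u+a\psi_w\big\}.$$

By (A2), $\psi_u$ and $\psi_w$ are at most $2MD$, so the right side is at most $CM^2$. By (A1) and (A4), it is also at most $CM\{(f_w+\gamma)\psi_u+f_u\psi_w\}$. Average over $w$, using $\sum_wf_w\le F$, $\sum_w\psi_w\le F$ and $F\le\gamma m$.

*Part (iii).* For $r\ne u$, form the *$r$-damped* configuration by replacing $z_r$ with $\sqrt\eta\,z_r$. Mark its quantities by a superscript $(r)$. The Sherman–Morrison formula gives

$$(G^{(r)})^{-1}z_r=\frac{G^{-1}z_r}{d_r},\qquad P^{(r)}_{st}=P_{st}+(1-\eta)\frac{P_{rs}P_{rt}}{d_r}\quad(s,t\ne r).\tag{A9}$$

Thus $f_r=z_r^T(G^{(r)})^{-1}z_r$, and $f_s^{(r)}\le f_s+My_{rs}$ for $s\ne r$.

For $w\ne r$ that is safe in the original configuration, call the pair $(r,w)$ *regular* if $w$ is also safe in the $r$-damped configuration, and *exceptional* otherwise. By (A3), $\sum_{w\in\mathcal B\setminus\{r\}}f_w^{(r)}\le H$. Lemma 3, applied to the damped configuration, shows that each $r$ has at most $C\eta H$ exceptional partners. For small $\epsilon_1$, each $r$ therefore has at least $m/2$ regular partners.

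Damping commutes with merging. For a regular pair, we may thus apply (A6) in the damped configuration with $c=z_r$. By (A9) and the identity $y_{ru}P_{rw}^2=y_{rw}P_{ru}^2$,

$$\mathbb E_\sigma\delta_r\le45\,\frac{(f_w+2My_{rw})P_{ru}^2+f_uP_{rw}^2}{d_r^2}-\frac\gamma2\frac{P_{ru}^2}{d_r^2}.$$

Multiply by $\mu_r$ and sum over regular pairs. By (A2) and (A3), the total is at most

$$CH(f_u+\psi_u)-\gamma m\psi_u/4.\tag{A10}$$

For an exceptional pair, (A8) gives $\delta_r\le6(y_{ru}+y_{rw})/(\eta D)$. The bound on the number of exceptional partners and (A3) yield

$$\sum_{\text{exceptional}}\frac{y_{ru}}{\eta D}\le CH\sum_r\frac{y_{ru}}{d_u}\le CH(f_u+\psi_u).$$

It remains to bound the sum of $y_{rw}/(\eta D)$. We claim that every exceptional pair satisfies

$$1\le C\Big(\eta f_u+\frac{y_{ru}}\eta+\frac{g^2}{d_u^2}+\frac{y_{ru}y_{rw}}{d_u^2}\Big).\tag{A11}$$

If $1-a\le3\eta$, then $\eta f_u\ge1/8$. If $y_{ru}\ge\eta$, the claim is immediate. In the remaining case,

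$$1-a^{(r)}\ge1-a-\eta\ge\max\{2\eta,d_u/2\},$$

so $D^{(r)}\ge\max\{\eta,d_u/4\}$. Since $w$ is unsafe in the damped configuration, $d_u/16<|g^{(r)}|\le|g|+\sqrt{y_{ru}y_{rw}}$. This proves (A11).

Multiply (A11) by $y_{rw}/(\eta D)$ and sum over exceptional pairs. By (A2)–(A4) and $y_{rw}\le2D$, the four resulting sums satisfy

$$\begin{aligned}
f_u\sum\frac{y_{rw}}D&\le3f_u\sum_w\frac{f_w+\psi_w}2\le3Ff_u,\\
M\sum\frac{y_{ru}y_{rw}}D&\le3M\sum_r\frac{y_{ru}}{d_u}\le2M(f_u+\psi_u),\\
\frac1\eta\sum\frac{g^2}{d_u^2}\,\frac{y_{rw}}D&\le3M\sum_w\frac{P_{uw}^2}{d_u^2}\le3Mf_u,\\
\frac1\eta\sum\frac{y_{ru}y_{rw}}{d_u^2}\,\frac{y_{rw}}D&\le\frac2\eta\sum_r\frac{y_{ru}}{d_u^2}\le2Mf_u.
\end{aligned}$$

Exceptional pairs therefore contribute at most $CH(f_u+\psi_u)$. Add (A10) and divide by $m$. *Q.E.D.*

## B Proof of Theorem 1

Take $\eta=1/(8\sqrt\kappa)$, so that $M=64\kappa$. The value of $\gamma$ is chosen below.

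**The process.** Start from the configuration consisting of the waiting observations $\theta x_1,\dots,\theta x_n$ and $m$ buckets equal to zero. At step $t$, merge $z_u=\theta x_t$ into bucket $h(t)$ with sign $\sigma_t$. This adds $\sigma_tx_t$ to the bucket. After $n$ steps, the configuration consists of the rows of $\tilde X$.

Let $S_t$ be the sum, over the first $t$ steps, of the value of $f_u$ just before the step. Define

$$\Phi_t=\sum_{\text{buckets}}f_r+27\sum_{\text{waiting}}f_r+S_t.$$

Since $f(\ell_i)\le\min\{\phi_i,1/\eta\}$, splitting the sum at $i=1/\eta$ gives $\Phi_0\le27(M+\kappa)\le54M$.

Let $\epsilon_0\le\min\{\epsilon_1,1/180\}$ be a small positive universal constant. Step $t$ is *attempted* if all earlier steps were completed and $\Phi_{t-1}+M\le\epsilon_0\gamma m$. It is *completed* if, in addition, its bucket is safe. At the first step that is not completed, we freeze the process without merging. Let $\mathcal E_t$ be the event that $t$ steps are completed, and let $\mathcal E=\mathcal E_n$. By Lemma 2, $\tilde X$ has rank $K$ on $\mathcal E$.

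**Control of the potential.** Lemma 4 applies conditionally on the past at every attempted step, because $F\le\Phi_{t-1}$. With $\mu_r$ equal to 1 for buckets and 27 for waiting observations, the increment of $\Phi$ is

$$I_t=\sum_r\mu_r\delta_r+\delta_*-26f_u1\{h(t)\text{ safe}\}.$$

Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ buckets and signs. For small enough $\epsilon_0$,

$$\mathbb E_{t-1}I_t\le C\epsilon_0\gamma(f_u+\psi_u)-\frac\gamma4\psi_u+11f_u-13f_u\le-\frac18(f_u+\gamma\psi_u).$$

Since $f\le1/\eta\le M$, Lemma 4 also gives $|I_t|\le CM$ and $\mathbb E_{t-1}I_t^2\le CM(f_u+\gamma\psi_u)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now shows that $\exp(\lambda\Phi_t/M)$ is a supermartingale for a small universal $\lambda>0$. By the maximal inequality, $\Phi^*=\max_t\Phi_t$ satisfies

$$P(\Phi^*\ge xM)\le e^{\lambda(54-x)}.\tag{B1}$$

**Probability of completion.** Choose $\gamma=64(\lambda\epsilon_0)^{-1}\rho\log(1/\rho)$. If this exceeds $1/2$, then $\rho$ is bounded below by a universal constant, and the theorem holds with $\mathcal E=\emptyset$ and $C$ large. So assume $\gamma\le1/2$.

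By (B1), the probability that $\Phi_t+M$ ever exceeds $\epsilon_0\gamma m$ is at most $e^{55\lambda}\rho$. By Lemma 3, an attempted step is unsafe with conditional probability at most $Cf_u(1+\Phi_{t-1}/M)/m$. If $t$ is the last attempted step, the values of $f_u$ over all attempted steps sum to $S_{t-1}+f_u\le\Phi^*$. Hence the probability of an unsafe step is at most

$$\frac Cm\,\mathbb E\big[\Phi^*(1+\Phi^*/M)\big]\le\frac{CM}m\le C\rho.$$

Thus $P(\mathcal E)\ge1-C\rho$.

**The inverse moment matrix.** Fix $c$ and let $V_t=c^TG_t^{-1}c$, where $G_t$ is the moment matrix after step $t$. Before step $t$, we have $\sum_rc_r^2=V_{t-1}$. At an attempted step, (A6) gives

$$\mathbb E_{t-1}[V_t1_{\mathcal E_t}]\le V_{t-1}+\frac{45}m(Fc_u^2+f_uV_{t-1})-\frac\gamma4c_u^2\le\Big(1+\frac{45f_u}m\Big)V_{t-1},$$

since $F\le\gamma m/180$. Therefore $V_te^{-45S_t/m}1_{\mathcal E_t}$ is a supermartingale, with initial value $\|c\|^2/(1-\gamma)$. On $\mathcal E$ we have $S_n\le\Phi_{n-1}\le\gamma m/180$. It follows that

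$$\mathbb E[V_n1_{\mathcal E}]\le\frac{e^{\gamma/4}}{1-\gamma}\|c\|^2\le(1+C\gamma)\|c\|^2.$$

The event $\mathcal E$ does not depend on $c$, so this is the stated matrix inequality. *Q.E.D.*

## C Proof of Necessity in Theorem 2

Pass to a subsequence on which $\kappa/m$ is bounded away from zero, and on which $K/m$ either is bounded away from zero or tends to zero. Recall $\Xi$ from (2). We first show that there are a constant $\zeta>0$ and integers $N\ge1$ such that, eventually,

$$P\Big(\sum_{i\le N}\Xi(x_i)\ge\zeta L\Big)\ge\zeta,\qquad L=\sum_{i\le N}\ell_i.\tag{C1}$$

**Case 1: $K/m$ is bounded away from zero.** Take $N=n$, so that $L=K\to\infty$, and let $G=\tilde X^T\tilde X$. If $G$ is singular, the sum in (C1) is infinite. Otherwise it equals $\operatorname{tr}G^{-1}-2K+\operatorname{tr}G$.

By the Cauchy–Binet formula, $\det G=\sum_B(\sum_J\det\Pi_{B,J}\det X_J)^2$, where $B$ and $J$ range over sets of $K$ buckets and $K$ observations. Cross terms vanish on averaging over the signs. Moreover, $\sum_B(\det\Pi_{B,J})^2$ is the indicator that $h$ is injective on $J$, and $\sum_J(\det X_J)^2=1$. Hence

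$$\mathbb E\det G=\prod_{j<K}(1-j/m)_+\le e^{-K(K-1)/(2m)}.$$

By Markov's inequality, $\det G\le e^{-K(K-1)/(4m)}$ with probability tending to one. On that event, either $G$ is singular or

$$K^{-1}\operatorname{tr}G^{-1}\ge(\det G)^{-1/K}\ge e^{(K-1)/(4m)}.$$

Since $K^{-1}\operatorname{tr}G\to_p1$ by (1), this proves (C1).

**Case 2: $K/m\to0$.** Now $\kappa\to\infty$ and $K=o(\kappa)$. Let $N=\lfloor\sqrt\kappa/3\rfloor$, which satisfies $2N\le n$ because $\kappa\le n^2$. Define

$$\mathcal J=\{j>N:\phi_j\ge512\},\qquad t_j=\min\{\phi_j,N\},\qquad T=\sum_{j\in\mathcal J}t_j.$$

Then $|\mathcal J|\le2K$, and eventually $T\ge\kappa/10$. Indeed, if $\phi_{2N}\ge N\ge512$, then $T\ge N^2$. If $\phi_{2N}<N$, then $T\ge\kappa-N(2N+1)-513K$, because $\phi_j\le513\ell_j$ whenever $\phi_j<512$.

For $i\le N$ and $j\in\mathcal J$, let $k=\iota_i-\sigma_i\sigma_j\iota_j$, where $\iota_i$ is a coordinate vector in $\mathbb R^n$. Let $v=(I_n-XX^T)k$. Since $\ell_i\ge\ell_j$,

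$$\|v\|^2\le4(1-\ell_j),\qquad |v_i|\le2(1-\ell_j)\le1/2.$$

Let $A_{ij}$ be the event that $h(i)=h(j)$, that no other member of $\mathcal J$ is in this bucket, and that $\|\Pi v\|^2\le32(1-\ell_j)$. Given $\sigma_i$, $\sigma_j$ and $h(i)=h(j)$, the mean of $\|\Pi v\|^2$ is

$$\|v\|^2+2\sigma_i\sigma_jv_iv_j\le8(1-\ell_j).$$

Thus $P(A_{ij})\ge m^{-1}(3/4-2K/m)\ge1/(2m)$ eventually.

On $A_{ij}$ we have $\Pi k=0$. The vector $\beta=X^Tk$ satisfies $X\beta=k-v$, so $x_i^T\beta\ge1/2$ and $\|\tilde X\beta\|^2\le32(1-\ell_j)$. Optimizing over multiples of $\beta$ gives $V(x_i)\ge\phi_j/128$. Therefore $\Xi(x_i)\ge\phi_j/128-2\ge t_j/256$.

For each $i$, at most one $A_{ij}$ occurs. So the sum in (C1) is at least $Y/256$, where $Y=\sum_{i,j}t_j1_{A_{ij}}$. We have $\mathbb EY\ge NT/(2m)$. The events $\{h(i)=h(j)\}$ contain the $A_{ij}$ and are pairwise independent, and $t_j\le N$. It follows that

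$$\mathbb EY^2\le(NT/m)^2(1+m/T).$$

By the Paley–Zygmund inequality, $Y\ge NT/(4m)$ with probability at least $1/\{16(1+m/T)\}$. Since $T/m$ is bounded away from zero and $L\le N$, this proves (C1).

**Selecting a contrast.** Let $c=\sum_{i\le N}\xi_ix_i$, where the $\xi_i$ are standard normal and independent of one another and of $\Pi$. Condition on $\Pi$. If some $x_i$ with $i\le N$ is outside the row space of $\tilde X$, then $\Xi(c)=\infty$ almost surely. Otherwise $\Xi(c)$ is a nonnegative Gaussian quadratic form with mean $\sum_{i\le N}\Xi(x_i)$, and its second moment is at most three times its squared mean.

The Paley–Zygmund inequality and (C1) give $P(\Xi(c)\ge\zeta L/2)\ge\zeta/12$. Since $\mathbb E\|c\|^2=L$, Markov's inequality gives $P(\|c\|^2>24L/\zeta)\le\zeta/24$. Hence

$$P\big(\Xi(c)\ge\zeta^2\|c\|^2/48\big)\ge\zeta/24.$$

By Fubini's theorem, this also holds for some nonrandom $c\ne0$. For that contrast, $R(c)=1+\Xi(c)/\|c\|^2+o_p(1)$ by (1). *Q.E.D.*

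## D Remaining Proofs

**Proof of Proposition 1.** Partition $1,\dots,n$ into consecutive blocks. Make each block as long as possible, subject to its size $k_j$ and its last member $i$ satisfying $\phi_i\ge k_j-1$. By maximality, all members of block $j+1$ have odds below $k_j$, and hence $k_{j+1}\le k_j$.

If $k_j\ge2$, block $j+1$ contributes at most $k_j^2$ to $\kappa$. If $k_1\ge2$, block 1 contributes at most $k_1^2$. Every remaining term of $\kappa$ is at most $\min\{\phi_i,1\}\le2\ell_i$. Thus

$$\kappa\le2K+2\sum_{j:k_j\ge2}k_j^2\le2K+8\sum_j\binom{k_j}2.$$

Let the columns of $X'$ be a basis for the vectors that sum to zero on every block. Observations in block $j$ then have leverage $1-1/k_j\le\ell_i$. Rank is lost if two observations $i,i'$ in one block have the same bucket and sign, since $\Pi$ then annihilates $\iota_i-\iota_{i'}$. The probability that no such pair exists is

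$$\prod_j\prod_{s<k_j}\Big(1-\frac s{2m}\Big)_+\le\exp\Big\{-\frac1{2m}\sum_j\binom{k_j}2\Big\}.$$

Combining the two displays gives the result. *Q.E.D.*

**Proof of Theorem 3.** Given $\Pi$, the entries of $\tilde e=\Pi e$ are independent, with variances $\Omega_k=\sum_{h(i)=k}\omega_i$. Bernstein's inequality, a union bound over buckets, and Assumption OLS give

$$\max_k\Big|\frac{m\Omega_k}{n\bar\omega}-1\Big|\to_p0.$$

For estimable $c$, we have $c^T(\tilde\beta-\beta)=\alpha^T\tilde e$ with $\alpha=\tilde X(\tilde X^T\tilde X)^+c$ and $\|\alpha\|^2=V(c)$. Therefore, uniformly in such $c$,

$$\mathbb V(c^T\tilde\beta\mid\Pi)=\sum_k\alpha_k^2\Omega_k=(1+o_p(1))\,\frac nm\,\bar\omega\,R(c)\,c^T(X^TX)^{-1}c.\tag{D1}$$

Part (i) follows from Theorem 2.

For part (ii), $\tilde X$ has full rank with probability tending to one, and $K/m\to0$. The weight of $e_i$ in $\alpha^T\tilde e$ is $\sigma_i\alpha_{h(i)}$. Its square, divided by $\sum_k\alpha_k^2\Omega_k$, is at most $1/\min_k\Omega_k\to_p0$. Lyapunov's theorem, applied conditionally on $\Pi$, shows that the standardized $\alpha^T\tilde e$ is asymptotically standard normal.

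Next, $\tilde s^2=\tilde e^TQ\tilde e/(m-K)$, where $Q$ is a projection of rank $m-K$. Its conditional mean is a weighted average of the $\Omega_k$. Its conditional variance is at most

$$\frac{C\max_k\mathbb E[\tilde e_k^4\mid\Pi]}{m-K}=o_p\big((n/m)^2\big).$$

Thus $m\tilde s^2/(n\bar\omega)\to_p1$. The result follows from (D1), $R(c)\to_p1$ and Slutsky's theorem. *Q.E.D.*
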